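# Size Accuracy of Kernel Goodness-of-Fit Tests for Rapidly Mixing Time Series: The Sharp Exponent 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately kernel goodness-of-fit tests are calibrated when only the mixing rate of the data is controlled. The kernel is fixed, bounded, continuous and characteristic, the null distribution has infinite support, and the series is stationary with β-mixing coefficients below an envelope that decays faster than every power. Uniformly over such series, the sample-splitting self-normalized test of Ghoshal and Shao has error in rejection probability $O(n^{-3/4+\epsilon})$. The same bound holds for the Gaussian approximation of the squared maximum mean discrepancy. For the Gaussian kernel, with a suitable null distribution and envelope, both worst-case errors equal $n^{-3/4+o(1)}$. Thus the rate $1/n$, known for squared norms of independent sums, does not hold uniformly under rapid mixing. Finally, tapering the training sample gives a resampling-free test with error $O(1/n)$ over the same class. No Gaussian, Markov or Cramér condition is used.

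## 1 Introduction

Self-normalized tests for time series are valued because their rejection rates stay close to the nominal level without a choice of bandwidth (Kiefer, Vogelsang and Bunzel, 2000; Lobato, 2001; Shao, 2010). Ghoshal and Shao (2026) extended them to hypotheses on distributions. They embed the data in a reproducing kernel Hilbert space (RKHS), learn a direction from one part of the sample, and self-normalize the projections of the other part. Related constructions appear in Kim and Ramdas (2024), Gao, Wang and Shao (2023) and Zhang and Shao (2025). Ghoshal and Shao obtain a pivotal limit from mixing and moment conditions, and their simulations show very accurate size. Their theory gives no rate.

In this article, we ask how much accuracy stationarity and mixing can guarantee. We consider a fixed bounded continuous characteristic kernel, a null distribution with infinite support, and a β-mixing envelope that decays faster than every power. There are three results.

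1. The goodness-of-fit test of Ghoshal and Shao has error $O(n^{-3/4+\epsilon})$ in its rejection probability. So does the Gaussian approximation of the squared maximum mean discrepancy (MMD).
2. The exponent $3/4$ cannot be improved in general, as an example with the Gaussian kernel shows. The same lower bound holds for the classical two-sided self-normalized test of a scalar mean. These are worst-case statements, and the unfavourable series depends on $n$.
3. A linear taper on a small part of the training sample reduces the worst-case error to $O(1/n)$, with the same critical values.

The closest earlier work falls into two groups. For Gaussian series, self-normalized tests have error of order $1/n$, up to a logarithm in the first result (Jansson, 2004; Sun, Phillips and Jin, 2008; Zhang and Shao, 2013). Gonçalves and Vogelsang (2011) give slower bounds for non-Gaussian linear processes. Jirak and Wu (2026) obtain $n^{-1/2}$ for lag-window studentization of functions of independent innovations. The Edgeworth expansions for probabilities in Götze and Hipp (1983) require an approximate Markov property and a conditional Cramér condition in addition to mixing.

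The second group concerns balls in a Hilbert space, and hence the MMD. For independent data, Götze (1979) obtained $n^{-1+\epsilon}$ and Bentkus and Götze (1996) obtained $1/n$; see Naumov et al. (2026) for recent bounds. For dependent data, the bounds known to us stop at $n^{-1/2}$, up to logarithms (Tikhomirov, 1991; Jirak, 2018). Our results place the exponent under rapid mixing strictly between these two.

Our proofs borrow Götze's symmetrization, nested gaps in the manner of Tikhomirov (1980), and a cumulant expansion like that of Erdős, Krüger and Schröder (2019). The lower bound uses a sum over disjoint windows, a device familiar from one-dependent measures (Scott and Sokal, 2005). The main new step is a version of van der Corput's averaging over shifts. We slide the whole sample along the series and use infinite dimensionality to bound every moment of the resulting oscillating sum.

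Section 2 defines the tests, Section 3 states the results, and Section 4 concludes. All proofs are in the appendices. We write $C$ for constants that may change from line to line, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

## 2 Methodology

### 2.1 RKHS Embedding

Let $K$ be a bounded continuous positive definite kernel on a Polish space, with RKHS $\mathcal H$. The mean embedding of a distribution $Q$ is $\mu_Q=\int K(y,\cdot)\,Q(dy)$. The kernel is *characteristic* if $Q\mapsto\mu_Q$ is injective.

We observe $Y_1,\dots,Y_n$ from a strictly stationary series and test whether its marginal distribution is $P_0$. Put $\phi(y)=K(y,\cdot)-\mu_{P_0}$ and $X_i=\phi(Y_i)$. Under the null hypothesis the $X_i$ are bounded and centred. Their long-run covariance operator is
$$S=\sum_{i\in\mathbb Z}\mathbb E(X_0\otimes X_i),$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We write $\sigma(u)=\langle Su,u\rangle^{1/2}$.

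### 2.2 Goodness-of-Fit Testing

The scaled squared MMD between the empirical distribution and $P_0$ is
$$V_n=\Big\|n^{-1/2}\sum_{i\le n}X_i\Big\|^2.$$
Its null limit is $\|G\|^2$ with $G\sim N(0,S)$, which is not pivotal.

For the sample-splitting test, fix $\eta\in(0,1)$ and let $m=\lfloor n\eta\rfloor$ and $N=n-m$. Given weights $w_i$, define
$$A=n^{-1/2}\sum_{i\le m}w_iX_i,\qquad B(k)=N^{-1/2}\sum_{j\le k}X_{m+j},\qquad \bar B(k)=B(k)-\tfrac kN B(N),$$
$$T=\langle A,B(N)\rangle,\qquad W^2=\frac1N\sum_{k\le N}\langle A,\bar B(k)\rangle^2 .$$
Fix $\alpha\in(0,1/2)$. Let $c>0$ be the $(1-\alpha)$-quantile of
$$U=\mathbb B(1)\Big/\Big(\int_0^1(\mathbb B(r)-r\mathbb B(1))^2dr\Big)^{1/2},$$
where $\mathbb B$ is a standard Brownian motion. The test rejects when $T>cW$. With $w_i\equiv1$ this is the test of Ghoshal and Shao, which we call the *plain* test.

For real data, the *classical* self-normalized test of mean zero takes $X_i=Y_i$, $m=0$ and $A=1$. It rejects when $|T|$ exceeds $W$ times the $(1-\alpha/2)$-quantile of $U$.

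### 2.3 Tapering the Training Sample

Fix $\gamma\in(0,1)$. The *tapered* test uses
$$w_i=\min\{1,(m-i)/(\gamma m)\}$$
and the same critical value $c$. Its effective training size $(\sum w_i)^2/\sum w_i^2$ is asymptotically $m(1-\gamma/2)^2/(1-2\gamma/3)$. For $\gamma=0.1$ this is about $0.97m$.

## 3 Asymptotic Theory

Let $\beta(k)$ be the total variation distance between the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge k}$ and the product of their laws. A nonnegative sequence $b$ is *rapidly decreasing* if $b(k)=O(k^{-D})$ for every $D$. Let $\mathcal P$ be the class of stationary laws with marginal $P_0$ and $\beta(k)\le b(k)$ for all $k\ge1$.

**Assumption 1.** The kernel is bounded, continuous and characteristic, $P_0$ has infinite support, and $b$ is rapidly decreasing. None of them depends on $n$.

Rates for quadratic statistics usually require a condition on eigenvalues. Here it holds automatically.

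**Proposition 1.** *Under Assumption 1, $\inf_{\mathcal P}\lambda_j>0$ for every $j$.*

Let $\Delta_n^{\rm plain}$, $\Delta_n^{\rm tap}$ and $\Delta_n^{\rm cl}$ denote $\sup_{\mathcal P}|\mathbb P(\text{reject})-\alpha|$ for the plain, tapered and classical tests. Also put
$$\Delta_n^{\rm MMD}=\sup_{\mathcal P}\sup_x\big|\mathbb P(V_n>x)-\mathbb P(\|G\|^2>x)\big|.$$

### 3.1 The Exponent 3/4

**Theorem 3.1.** *Under Assumption 1, for every $\epsilon>0$,*
$$\Delta_n^{\rm plain}+\Delta_n^{\rm MMD}=O(n^{-3/4+\epsilon}).$$

**Theorem 3.2.** *Let $K(y,y')=e^{-(y-y')^2}$ on $\mathbb R$, and let $P_0$ be the law of $\tanh Z$ with $Z\sim N(0,1)$. There is a rapidly decreasing $b$ such that, for every $\epsilon>0$ and all large $n$,*
$$\min\{\Delta_n^{\rm plain},\Delta_n^{\rm MMD},\Delta_n^{\rm cl}\}\ge n^{-3/4-\epsilon}.$$
*For this class, therefore, $\Delta_n^{\rm plain}$ and $\Delta_n^{\rm MMD}$ are both $n^{-3/4+o(1)}$.*

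**Remark 1.** The exponent has a simple explanation. One observation moves the statistic by about $n^{-1/2}$. A perturbation of the joint density that oscillates on a slightly finer scale vanishes when any one observation is integrated out, so the coefficients $\beta(k)$, $k\ge2$, cannot detect it. Stationarity forces the perturbation to be repeated in every sliding window. About $n^{1/2}$ of $n$ consecutive windows lie within $n^{-1/2}$ of the critical value, so the density stays positive for amplitudes up to about $n^{-1/4}$. The rejection probability then moves by $n^{-1/4}n^{-1/2}$.

### 3.2 The Tapered Test

**Theorem 3.3.** *Under Assumption 1, $\Delta_n^{\rm tap}=O(1/n)$.*

**Remark 2.** The proofs of Theorems 3.1 and 3.3 use the kernel only through the boundedness of $X_i$ and Proposition 1. Both bounds therefore hold for every bounded, centred, stationary sequence in a separable Hilbert space whose β-mixing coefficients decrease rapidly and whose long-run covariance has infinite rank. In particular, Theorem 3.1 gives a rate in the central limit theorem for centred balls.

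## 4 Conclusion

Under Assumption 1, the plain test is accurate to order $n^{-3/4+\epsilon}$, and no better exponent holds in general. A taper achieves $O(1/n)$ without resampling. Our results do not cover data-dependent kernels, strong mixing in place of β-mixing, or the change point and independence tests of Ghoshal and Shao. We also leave open whether the lower bound persists for a geometric envelope or for one fixed series.

## Appendix A: Conventions and Basic Estimates

Fix $\delta\in(0,1/100)$. All bounds are for large $n$ and are uniform over $\mathcal P$, thresholds, shifts and frequencies. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\xi\prec a$ if, for each $\epsilon>0$, $\|\xi\|\le n^\epsilon a$ w.o.p.

**Decoupling.** Suppose an interval of observations is separated from the others under consideration by gaps of length $\ell$. Their joint law is then within $3\beta(\ell)$ in total variation of the law that makes the interval independent of the others. This is negligible when $\ell$ is a positive power of $n$.

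**Cumulants.** For random elements $\xi_1,\dots,\xi_r$ of normed spaces and a bounded multilinear form $\mathsf L$, put
$$\kappa(\xi_1,\dots,\xi_r)[\mathsf L]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\mathbb E_\pi\mathsf L(\xi_1,\dots,\xi_r).$$
Here $\pi$ runs over the partitions of $\{1,\dots,r\}$, and $\mathbb E_\pi$ makes different blocks independent. The usual moment–cumulant identities hold, and $\kappa=0$ when the variables split into two independent groups. Let $\|\kappa\|$ be the supremum over $\|\mathsf L\|\le1$. Splitting at the largest gap between indices gives
$$\sum_{i_2,\dots,i_r}\|\kappa(X_0,X_{i_2},\dots,X_{i_r})\|\le C_r,\qquad\sum_i|i|\,\|\kappa(X_0,X_i)\|\le C.\tag{A.1}$$
The moment–cumulant formula then yields, for bounded weights,
$$\Big\|\sum_{i\le k}w_iX_i\Big\|_p\le C_p\sqrt k\quad\text{for every }p.\tag{A.2}$$

**Common notation.** In the plain and tapered cases put
$$F=T^2-c^2W^2=\langle A,MA\rangle,\qquad M=B(N)^{\otimes2}-\frac{c^2}N\sum_k\bar B(k)^{\otimes2}.$$
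Choose a smooth $g:\mathbb R\to[0,1]$ supported in $[0,2n^{\delta/4}]$, equal to one on $[n^{-\delta/4},n^{\delta/4}]$, and with $g^{(r)}=O(n^{r\delta/4})$. Then $\int|\hat g|\le Cn^\delta$, and the part of this integral outside $[-n^{\delta/2},n^{\delta/2}]$ is negligible.

In the MMD case the whole sample counts as training sample. We put $A=n^{-1/2}\sum_{i\le n}X_i$, $F=\|A\|^2-x$, $T=0$ and $g\equiv1$.

A subscript $s$, as in $F_s$, means that the quantity is computed from the window $(s,s+n]$.

## Appendix B: Proofs of Main Results

### B.1 Proof of Proposition 1

For $f\in L^4(P_0)$, Davydov's inequality gives
$$|\mathrm{Cov}(f(Y_0),f(Y_k))|\le C\beta(k)^{1/2}\|f\|_4^2.$$
Hence the long-run variance $\sigma^2(f)$ is a continuous quadratic form on $L^4(P_0)$, and
$$\Big|\mathrm{Var}\sum_{i\le k}f(Y_i)-k\sigma^2(f)\Big|\le C\|f\|_4^2.\tag{B.1}$$
The space $\mathcal H+\mathbb R$ is dense in $L^4(P_0)$. Indeed, an annihilator defines a signed measure with zero mass and zero embedding, and such a measure vanishes because $K$ is characteristic.

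Suppose that $S$ has finite rank $d$. Then the form has rank $d$ on $L^4(P_0)$, and some indicators $1_{E_1},\dots,1_{E_d}$ are a basis modulo its null space. Since the support is infinite, we can take a sequence of sets $E$ with $0<P_0(E)\to0$. Write
$$1_E=\sum_l a_l1_{E_l}+f_E,\qquad\sigma(f_E)=0.$$
Then $a\to0$ and $\|f_E\|_4\to0$. By (B.1), the centred partial sums of $f_E(Y_i)$ tend to zero in $L^2$, uniformly in their length.

Let $R_k$ be the centred sum of $\sum_la_l1_{E_l}(Y_i)$ over $i\le k$. Since $\sum_{i\le k}1_E(Y_i)$ is an integer,
$$\mathbb Ee^{2\pi\mathrm iR_k}=e^{-2\pi\mathrm ikP_0(E)}+o(1)\quad\text{uniformly in }k.$$
If $a=0$ along a subsequence, this fails at $k=\lfloor1/(2P_0(E))\rfloor$. Otherwise take $k=\lfloor\sigma(1_E)^{-2}\rfloor\to\infty$. The vector $a\sqrt k$ is bounded, so the multivariate central limit theorem for bounded sequences with summable mixing coefficients gives $R_k\to N(0,1)$ in law. The left side then tends to $e^{-2\pi^2}$, while the modulus of the right side tends to one. Thus $S$ has infinite rank.

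Finally, $\mathcal P$ is weakly compact. It is tight because the marginal is fixed, and closed because $\beta(k)$ is lower semicontinuous. The series defining $S$ converges uniformly and has weakly continuous terms. So each $\lambda_j$ is a positive continuous function on a compact set. ∎

### B.2 Proof of Theorem 3.1

Apply Lemma C.4 with $\omega_*=n^{3/4}$. Since $\delta$ is arbitrary, it suffices to show that every band function $\psi$ of that lemma satisfies
$$|\mathbb E\,g(T)\psi(\omega F)|\le Cn^{-3/4+11\delta},\qquad n^\delta\le\omega\le Cn^{3/4}.\tag{B.2}$$
If $\omega\le n^{1/2-\delta}/4$, the left side is negligible by Fourier inversion and Lemma C.5 with $r=1$.

For larger $\omega$, put
$$H=n^{2-4\delta}\omega^{-2},\qquad\ell_0=\lceil n^{5\delta}\rceil,\qquad\mathcal S=\ell_0\mathbb Z\cap[0,H],$$
$$\Psi(y)=\sum_{s\in\mathcal S}g(T_s)\,\psi(\omega(F_s-y)).$$
Note that $H\le16n^{1-2\delta}$. Stationarity gives
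$$|\mathbb E\,g(T)\psi(\omega F)|\le(\ell_0/H)\,\mathbb E|\Psi(0)|.\tag{B.3}$$

*Step 1: moments of $\Psi(0)$.* Fix an even integer $q$. The Fourier transform of $\Psi^q$ is supported in $[-4q\omega,4q\omega]$, so $\Psi(0)^q\le C\omega\int\Psi(y)^qdy$. Therefore
$$\mathbb E\Psi(0)^q\le C\omega^{1-q}\sum_{s_1,\dots,s_q\in\mathcal S}\int\Big|\mathbb E\prod_{j\le q}g(T_{s_j})e^{\mathrm i\xi_jF_{s_j}}\Big|\,d\xi.$$
The integral is over the $(q-1)$-dimensional set where $\sum_j\xi_j=0$ and $\omega\le|\xi_j|\le4\omega$.

Merge equal shifts by adding their frequencies. Suppose $r$ distinct shifts remain, with successive spacings $h_1,\dots,h_{r-1}\ge\ell_0$. Let $\Xi_j$ be the total frequency of the first $j$ of them, so that $\Xi_0=\Xi_r=0$. We always have
$$|\Xi_j|\sqrt{h_j/n}\le4q\omega\sqrt{H/n}\le n^{1/2-\delta}.$$
By Fourier inversion of $g$ and Lemma C.5, the integrand is negligible unless
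$$|\Xi_j|\le n^{1/2+\delta}h_j^{-1/2}\quad\text{for all }j<r.\tag{B.4}$$
Under (B.4), $|\Xi_j|\le n^{1/2-3\delta/2}<\omega/2$. A shift occurring only once would then have frequency $|\Xi_j-\Xi_{j-1}|<\omega$, which is impossible. Hence $r\le q/2$.

The set (B.4) has measure at most $C\omega^{q-r}\prod_{j<r}n^{1/2+\delta}h_j^{-1/2}$. Summing over the first shift and the spacings gives
$$\mathbb E\Psi(0)^q\le CH\max_{r\le q/2}\big(n^{1/2+\delta}H^{1/2}/\omega\big)^{r-1}\le Cn\,(n^{3/2}/\omega^2)^{q/2}.$$
As $q$ is arbitrary, $\Psi(0)\prec n^{3/4}/\omega$.

*Step 2: localization.* Let $\varrho=n^{1/2}/\omega$. By (C.3) below,
$$\max_{s\in\mathcal S}|F_s-F_0|\prec\sqrt{H/n}=n^{-2\delta}\varrho.$$
Since $\psi$ decays rapidly, w.o.p. $\Psi(0)$ is negligible unless $|F_0|\le\varrho$. We have $1/\varrho\le Cn^{1/4}$, so Esseen's concentration inequality and Lemma C.5 give
$$\mathbb P(|F_0|\le\varrho)\le C\varrho\int_{|\xi|\le1/\varrho}|\mathbb Ee^{\mathrm i\xi F}|\,d\xi\le Cn^\delta\varrho.$$
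Together with Step 1, this yields $\mathbb E|\Psi(0)|\le Cn^{5/4+2\delta}\omega^{-2}$. Substituting in (B.3) proves (B.2). ∎

### B.3 Proof of Theorem 3.2

The density $p_0$ of $P_0$ is smooth on $\mathbb R$, supported in $[-1,1]$, and positive in its interior. All derivatives of $\phi:\mathbb R\to\mathcal H$ are bounded. The covariance of $\phi(Y_0)$ is injective, because elements of $\mathcal H$ are analytic and vanish at infinity, so none except zero is constant on $(-1,1)$.

For the classical test we use $\mathcal H=\mathbb R$ and $\phi(y)=y$, and define $F$ with its own critical value. In Steps 1–3 the $Y_i$ are independent with law $P_0$.

*Step 1: a region where $F$ is increasing.* Regard $F$ as a function of $x_1,\dots,x_n\in\mathcal H$, or of the path $z_k=n^{-1/2}\sum_{i\le k}x_i$. Put $f_j=\sqrt n\,\nabla_{x_j}F\in\mathcal H$.

Let $\mathcal C$ be the open convex cone of elements of $\mathcal H$ with positive derivative on $[-1,1]$. It contains $f=K(2,\cdot)$. If $(e_k)$ is an orthonormal sequence orthogonal to $f$, then $e_k'\to0$ uniformly on $[-1,1]$, since $\phi'([-1,1])$ is compact. For large $k$ the orthogonal vectors $f\pm\|f\|e_k$ therefore lie in $\mathcal C$. So $\mathcal C$ contains orthonormal vectors $e$ and $\tilde e$.

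For the plain test, let $z^*$ be the path that is linear on the training part and has
$$A=e,\qquad B(N)=ce+\tilde e,\qquad\bar B(k)=\sqrt2\sin(2\pi k_0k/N)\,e,$$
where $k_0$ is a large fixed integer. At $z^*$ we have $T=c$, $W=1$ and $F=0$. For training indices, $f_j=2MA=2c\tilde e$. For testing indices,
$$f_{m+j}=2\sqrt{n/N}\,\Big(T-\frac{c^2}N\sum_k\langle A,\bar B(k)\rangle\big(1_{\{k\ge j\}}-\tfrac kN\big)\Big)A.$$
By summation by parts, the bracket is $c+O(1/k_0)$, which is at least $c/2$.

For the classical test take the same testing path with $e=1$ and $\tilde e=0$. For the MMD take $x=1$ and the linear path ending at $e$.

By continuity, in each case there are constants $r_0,c_0>0$ such that throughout the convex set
$$\mathcal B=\{z:\max_k\|z_k-z_k^*\|\le2r_0\}$$
every $f_j$ has bounded norm and derivative at least $c_0$ on $[-1,1]$. We choose $r_0$ small enough that, on $\mathcal B$, rejection is equivalent to $F>0$. For the MMD, rejection means $V_n>1$.

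For any fixed $C'$, any $k$ observations, and any values of the other observations, we claim that
$$\mathbb P\big(z\in\mathcal B,\ |\sqrt nF|\le C'\mid\text{the others}\big)\le Ck^{-1/2}.\tag{B.5}$$
Indeed, $P_0$ has the uniform law on $[-1/2,1/2]$ as a mixture component. A draw from this component is a uniform variable on $[-1/4,1/4]$ plus an independent fair sign times $1/4$. Condition on everything except these signs. Their number $k'$ is binomial with mean proportional to $k$.

Suppose two sign vectors are ordered coordinatewise, differ in $d$ places, and both give paths in $\mathcal B$. Integrating the gradient along the segment between the paths shows that their values of $\sqrt nF$ differ by at least $c_0d/2$. So chains within the event have bounded length. A family of sign vectors whose chains have at most $d$ elements has probability at most $Cd(1+k')^{-1/2}$ (Erdős, 1945). Averaging over $k'$ proves (B.5).

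*Step 2: an oscillating perturbation.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one below $r_0^2/2$ and zero above $r_0^2$. With $\theta=\log^2n$, put
$$\chi=\chi_0\Big(\theta^{-1}\log\sum_ke^{\theta\|z_k-z^*_k\|^2}\Big).$$
Then $\chi=1$ within distance $r_0/2$ of $z^*$, and $\chi=0$ beyond distance $r_0$. Its derivatives in each $Y_j$ are bounded uniformly in $n$. Take a smooth $\psi_0:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi_0(0)=1$, and define
$$h(Y_1,\dots,Y_n)=n^{-1/4-\delta}\,\chi\,\psi_0(\sqrt nF)\sin(n^\delta\sqrt nF).$$
On the support of $\chi$, the map $Y_j\mapsto\sqrt nF$ has derivative at least $c_0$ and bounded derivatives of all orders. Repeated integration by parts shows that
$$\int h\,p_0(y_j)\,dy_j\ \text{ is negligible, uniformly in $j$ and the other arguments.}\tag{B.6}$$

We next prove that, for some $c_1>0$,
$$\mathbb E[h\,1_{\{\text{reject}\}}]\ge c_1n^{-3/4-2\delta}.\tag{B.7}$$
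Let $p_n$ be the density of the measure $\mathbb E[\chi;\sqrt nF\in\cdot\,]$. Change variables from $Y_1$ to $\sqrt nF$, and note that changing $Y_1$ moves $z$ by $O(n^{-1/2})$ and $\sqrt nF$ by $O(1)$. By (B.5), $p_n$ and its first two derivatives are $O(n^{-1/2})$ on $[-1,1]$. Two integrations by parts give
$$\mathbb E[h\,1_{\{F>0\}}]=n^{-1/4-\delta}\big(n^{-\delta}p_n(0)+O(n^{-1/2-2\delta})\big).$$
It remains to bound $\sqrt n\,p_n(0)$ from below.

Write $Y_j=\tanh Z_j$, and split the Gaussian vector $(Z_j)$ into $\zeta=n^{-1/2}\sum Z_j$ and its orthogonal component. When only $\zeta$ varies, $z$ moves at bounded speed, and in $\mathcal B$,
$$c_0\,n^{-1}\sum_j\mathrm{sech}^2Z_j\le\partial_\zeta F\le C.$$
The paths $z^*$ converge to a continuous path starting at zero, and the limiting Brownian motion has injective covariance. By the invariance principle for independent variables, $z$ lies within any fixed distance $r_1$ of $z^*$ with probability bounded below. This remains true if we also require that $|\zeta|\le C$ and that $n^{-1}\sum\mathrm{sech}^2Z_j$ be at least half its mean.

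For small $r_1$, changing $\zeta$ by $O(r_1)$ then reaches a zero of $F$ within distance $r_0/4$ of $z^*$. Conditioning on the orthogonal component gives $\mathbb P(\chi=1,|F|\le\varepsilon)\ge\varepsilon/C$ for small $\varepsilon$. Hence $p_n(0)\ge n^{-1/2}/C$, and (B.7) follows.

*Step 3: perturbing every window.* Let $h_s$ be $h$ evaluated on $(s,s+n]$. For an interval $I$ of length at most $\bar n=n\log^2n$, define
$$\Pi_I=\sum_{\mathcal F}\prod_{s\in\mathcal F}h_s.$$
Here $\mathcal F$ runs over all families of pairwise disjoint windows in $I$, including the empty family. Then $|\Pi_I|\le e^{C\log^3n}$, and
$$\Pi_{[1,k]}=1+\sum_{0\le s\le k-n}h_s\Pi_{[1,s]}.\tag{B.8}$$

Let $\mathcal N$ count the windows in $[1,\bar n]$ with $h_s\ne0$. Given the observations up to any time, (B.5) bounds the expected number of such windows that end later by $C\sqrt n\log^2n$. Applying Markov's inequality at successive stopping times gives
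$$\mathbb P(\mathcal N>n^{1/2+\delta})\le e^{-n^{\delta/2}}.$$
By (B.6), each $h_s$ differs negligibly from a martingale difference in its last observation. Put $\Pi^*=\max_{k\le\bar n}|\Pi_{[1,k]}-1|$. Burkholder's inequality in (B.8), together with $\sum h_s^2\le n^{-1/2-2\delta}\mathcal N$, gives
$$\|\Pi^*\|_p\le C_pn^{-\delta/2}(1+\|\Pi^*\|_p)+e^{C\log^3n}e^{-n^{\delta/2}/p}.$$
Thus $\|\Pi^*\|_p=O(n^{-\delta/2})$ for every $p$. In particular, the negative part of $\Pi_I$ has negligible mean.

For $j\in I$, let $I_-$ and $I_+$ be the parts of $I$ to the left and right of $j$. The families that do not cover $j$ contribute $\Pi_{I_-}\Pi_{I_+}$ to $\Pi_I$. The others contribute at most $n$ terms $\Pi_{I'}h_s\Pi_{I''}$, where $I'$ and $I''$ lie on the two sides of a window covering $j$. By (B.6), these terms become negligible in $L^1$ when $Y_j$ is integrated out.

Let $Q_I$ be the probability law with density proportional to $\max(\Pi_I,0)$ relative to $P_0^{\otimes I}$. By (B.6) and (B.8), its normalizing constant differs negligibly from one. We have shown that
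$$\text{deleting coordinate $j$ from $Q_I$ gives $Q_{I_-}\otimes Q_{I_+}$, up to negligible total variation.}\tag{B.9}$$

*Step 4: the stationary series.* Cut each bond $(i,i+1)$ of $\mathbb Z$ independently with probability $1/n$. Given the cuts, sample the segments independently, using $Q_I$ if $|I|\le\bar n$ and $P_0^{\otimes I}$ otherwise. The resulting series is stationary, and w.o.p. all segments meeting $[0,n+1]$ have length at most $\bar n$.

By (B.9), forcing cuts on both sides of $0$ changes the law of $(Y_i)_{i\ne0}$ negligibly. It also makes the two sides independent. Hence $\beta(2)$ is negligible.

Forcing a cut in the middle of $[0,k]$ does not affect the conditional law outside $(0,k)$ if each half already contains a cut. Hence $\beta(k)\le Ce^{-k/(3n)}$, with an absolute constant $C$.

By (B.9) again, $(Y_1,\dots,Y_n)$ is within negligible total variation of the law with density
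$$1+(1-1/n)^{n-1}h\quad\text{relative to }P_0^{\otimes n}.$$
The marginal is therefore negligibly far from $P_0$. Make it exactly $P_0$ by applying the transition kernel of a maximal coupling independently to each coordinate. This preserves stationarity, does not increase $\beta$, and changes the law of the sample negligibly.

Carry out the construction with both $h$ and $-h$. By (B.7), the two rejection probabilities differ by at least $n^{-3/4-2\delta}/C$. So one of them is at least half that distance from $\alpha$.

For the MMD we must also compare the two Gaussian limits. Both long-run covariances $S_\pm$ are negligibly far in trace norm from the covariance of $\phi(Y_0)$. The inequality $\|S_+^{1/2}-S_-^{1/2}\|_{\rm HS}^2\le\|S_+-S_-\|_{\rm tr}$ couples the Gaussian vectors at negligible distance. Their squared norms have bounded densities, so the two Gaussian probabilities differ negligibly, and the same lower bound follows.

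*Step 5: a single envelope.* Take $\delta=1/l$. For all $n$ beyond some $n_l$, the construction has error at least $n^{-3/4-3/l}$ and $\beta(2)\le n^{-l}$. Choose $l(n)\to\infty$ slowly enough that $n\ge n_{l(n)}$. Set $b(1)=1$ and
$$b(k)=\sup_n\min\{n^{-l(n)},Ce^{-k/(3n)}\},\qquad k\ge2.$$
Treating $n\ge\sqrt k$ and $n<\sqrt k$ separately shows that $b$ is rapidly decreasing. The final assertion of the theorem follows from Theorem 3.1. ∎

### B.4 Proof of Theorem 3.3

Apply Lemma C.4 with $\omega_*=n$. By Fourier inversion and Lemma C.5(b), $\mathbb E\,g(T)\psi(\omega F)$ is negligible throughout $n^\delta\le\omega\le Cn$. ∎

## Appendix C: Auxiliary Lemmas

Let $G_1,G_2,\dots$ be independent $N(0,S)$ vectors. For a sample $x_1,\dots,x_k$, put $z_j=k^{-1/2}\sum_{i\le j}x_i$ and $\rho=1+\max_j\|z_j\|$. For a smooth function $f$ of $z$, let
$$|f|_r=\sum_{j_1,\dots,j_r}\|\partial_{z_{j_1}}\cdots\partial_{z_{j_r}}f\|.$$
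Call $f$ *$\tau$-smooth* if $|f|_r\le C_r\tau^r\rho^{C_r}$ for all $r\ge0$. Write $f(X)$ and $f(G)$ for its values on the two samples. Each moment of $\rho(G)$ is bounded, by Doob's inequality. Each moment of $\rho(X)$ is $O(k)$, by (A.2).

For $r\ge3$ define
$$\mathcal D_rf=\sum_{j_1,\dots,j_r}\kappa\big(z_{j_1}(X),\dots,z_{j_r}(X)\big)\big[\partial_{z_{j_1}}\cdots\partial_{z_{j_r}}f\big].$$
Define $\mathcal D_2$ by the same formula minus its counterpart for $G$. By (A.1),
$$|\mathcal D_2f|_l\le Ck^{-1}|f|_{l+2},\qquad|\mathcal D_rf|_l\le Ck^{1-r/2}|f|_{l+r}\quad(r\ge3).\tag{C.1}$$

**Lemma C.1.** *Let $f$ be $\tau$-smooth with $1\le\tau\le k^{1/7}$. For every $D$,*
$$\mathbb Ef(X)=\mathbb E(\mathcal Ef)(G)+O(k^{-D}),\qquad\mathcal E=1+\mathcal D_3/6+\mathcal E'.$$
*Here $\mathcal E'$ is a finite linear combination of the other nonempty products of the $\mathcal D_r$, with coefficients depending only on $D$. In particular,*
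$$|\mathbb Ef(X)|\le C\,\mathbb P(z(G)\in\operatorname{supp}f)^{1/2}+O(k^{-D}).$$

*Proof.* Put $X^u=uX+\sqrt{1-u^2}\,G$, with $G$ independent of $X$. Fix a large integer $R$ and let $\ell=\lceil k^{1/7}\rceil$. Given $i$, let $J$ be the set of indices within distance $(R+1)\ell$ of $i$.

Condition on $G$, and replace $\partial_{x_i}f(X^u)$ by its Taylor polynomial of degree $R$ in $(X_j)_{j\in J}$ about zero. Each derivative in an observation costs a factor $\tau k^{-1/2}$. The error in the function and in its first $R$ derivatives is therefore $O(k^{-3(R+1)/14})$ times a power of $\rho(X)+\rho(G)$.

A term of this polynomial, paired with $X_i$, is multilinear in $X_i$, in at most $R$ variables $X_j$ with $j\in J$, and in one coefficient that depends on the observations outside $J$. Apply the identity
$$\mathbb E[\xi_0\xi_1\cdots\xi_r]=\sum_{E\subset\{1,\dots,r\}}\kappa(\xi_0,\xi_E)\,\mathbb E\prod_{l\notin E}\xi_l$$
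with $\xi_0=X_i$. One of the $R+1$ annuli of width $\ell$ around $i$ contains none of the indices $j$. By decoupling, every cumulant that includes the coefficient is smaller than any power of $k$.

The remaining terms reassemble into derivatives of the Taylor polynomial. We restore $f$, and drop the restriction to $J$ by decoupling again. For $R$ large this gives
$$\mathbb E\,\partial_{x_i}f(X^u)[X_i]=\sum_{r=1}^R\frac{u^r}{r!}\sum_{j_1,\dots,j_r}\kappa(X_i,X_{j_1},\dots,X_{j_r})\big[\mathbb E\,\partial_{x_i}\partial_{x_{j_1}}\cdots\partial_{x_{j_r}}f(X^u)\big]+O(k^{-D-1}).$$
Sum over $i$ and use Gaussian integration by parts for $G$. The result is
$$\frac d{du}\mathbb Ef(X^u)=\sum_{r=2}^{R+1}\frac{u^{r-1}}{(r-1)!}\,\mathbb E(\mathcal D_rf)(X^u)+O(k^{-D}).$$
By (C.1), each $k^{1/14}\mathcal D_rf$ is again $\tau$-smooth. Integrating in $u$ and iterating $\lceil14(D+1)\rceil$ times proves the expansion. The last assertion follows from $|\mathcal Ef|\le C\rho^C$ and the Cauchy–Schwarz inequality. ∎

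**Lemma C.2.** *Let $p$ be a polynomial of bounded degree in independent standard normal variables.*

*(i) Let $Q$ be a real quadratic polynomial in these variables whose Hessian has at least $r$ singular values no smaller than $\lambda$. Then $|\mathbb E\,pe^{\mathrm iQ}|\le C_r\|p\|_2\lambda^{-r/2}$.*

*(ii) Compute $T$ and $W$ from $G$. For each $r$ and large $n$, the signed measure $\mathbb E[p;(T,W^2)\in\cdot\,]$ has a density whose derivatives of order at most $r$ are bounded by $C_r\|p\|_4(1+|\cdot|)^{-r}$. The same holds for $\|A\|^2$ in the MMD case.*

*(iii) For the Gaussian sample, $\mathbb P(T>cW)=\alpha+O(1/n)$, and $W\ge n^{-\epsilon}$ w.o.p. for each $\epsilon>0$.*

*Proof.* For a standard normal $\zeta$, van der Corput's lemma and integration by parts give
$$|\mathbb E\,\zeta^le^{\mathrm i(a_2\zeta^2+a_1\zeta)}|\le\begin{cases}C(1+|a_2|)^{-1/2}&\text{always},\\C_D(1+|a_1|)^{-D}&\text{if $a_2$ is bounded.}\end{cases}\tag{C.2}$$
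For (i), diagonalize $Q$ and condition on all but $r$ coordinates. Then expand $p$ in monomials and apply (C.2).

Given the training sample, we can write
$$T=\sigma(A)\zeta_0,\qquad W^2=\sigma(A)^2\sum_{k=1}^{N-1}\nu_k\zeta_k^2,\qquad\nu_k=\big(2N\sin\tfrac{\pi k}{2N}\big)^{-2}\ge(\pi k)^{-2},$$
with independent standard normal $\zeta_k$. By Proposition 1, every negative moment of $\sigma(A)$ is bounded. By (C.2), the Fourier transform of the measure in (ii) is therefore at most $C_D\|p\|_2(1+|\cdot|)^{-D}$. Applying this also to $p$ times powers of $T$ and $W^2$ proves (ii). For $\|A\|^2$, use (i) and Proposition 1 in the same way.

The representation also shows that each negative moment of $W$ is bounded for large $n$, which gives the second claim of (iii). Finally, $U$ has the law of $\zeta_0/(\sum_k(\pi k)^{-2}\zeta_k^2)^{1/2}$, and $\sum_k|\nu_k-(\pi k)^{-2}|=O(1/N)$, where $\nu_k=0$ for $k\ge N$. Integrating out $\zeta_0$ and using $|\sqrt a-\sqrt{a'}|\le|a-a'|/\sqrt{a'}$ gives the first claim. ∎

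**Lemma C.3.** *Fix $\epsilon>0$. For monotone weights $w_i\in[1/C,C]$ and every $D$,*
$$\sup_{v\in\mathcal H}\mathbb P\Big(\sigma\Big(v+k^{-1/2}\sum_{i\le k}w_iX_i\Big)\le k^{-\epsilon}\Big)=O(k^{-D}).$$
*Moreover, $W\ge n^{-\epsilon}$ w.o.p. for the plain and tapered tests.*

*Proof.* We may assume $\epsilon\le1/14$. Let $\chi_1\ge0$ be smooth, compactly supported and equal to one on $[-1,1]$. Let $e_l$ be the eigenvectors of $S$. The function
$$\prod_{l\le d}\chi_1\Big(k^\epsilon\sqrt{\lambda_l}\,\Big\langle e_l,v+k^{-1/2}\sum_iw_ix_i\Big\rangle\Big)$$
dominates the indicator of the event. It is $k^\epsilon$-smooth by summation by parts, and its support has Gaussian probability $O(k^{-\epsilon d})$. Apply Lemma C.1 with $d$ large. For $W$, use $\chi_1(n^{2\epsilon}W^2)$ and Lemma C.2(iii). ∎

**Lemma C.4.** *There is a bounded set of real Schwartz functions $\psi$, called band functions, with $\hat\psi$ supported in $\{1\le|\xi|\le4\}$ and with the following property. For $n^{3/4}\le\omega_*\le n$, the error in each of the plain, tapered and MMD cases is at most*
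$$\frac C{\omega_*}+C\log n\ \sup_\psi\ \sup_{n^\delta\le\omega\le C\omega_*}|\mathbb E\,g(T)\psi(\omega F)|.$$

*Proof.* By Lemma C.3 and $T\prec1$, the rejection indicator equals $g(T)1_{\{F>0\}}$ w.o.p. The same holds for the Gaussian sample.

Take an even Schwartz function $\varphi$ whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Let $e(y)$ be the supremum of $|1_{(0,\infty)}*\varphi-1_{(0,\infty)}|$ over $[y-1,y+1]$. For large $C$, the functions
$$f^\pm=1_{(0,\infty)}*\varphi\pm C\,e*\varphi^2$$
bound $1_{(0,\infty)}$ from above and below. They differ from it by rapidly decreasing functions, and their derivatives are Schwartz functions with compactly supported Fourier transforms.

Let $f(y)=f^\pm(\omega_*y)$, and let $f_0$ be its convolution with $n^\delta\varphi(n^\delta\cdot)$. A dyadic partition of the frequencies writes $f-f_0$ as a sum of $O(\log n)$ terms $\psi_\omega(\omega\,\cdot)$, with $n^\delta\le\omega\le C\omega_*$. The $\psi_\omega$ lie in a fixed bounded set of the stated kind. These terms account for the supremum in the lemma.

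The function $\Theta=g(T)f_0(F)$ is bounded, $n^\delta$-smooth and even in the sample. Apply Lemma C.1 to it. The term $\mathcal D_3\Theta$ is odd, so its Gaussian mean is zero.

By the chain rule and (C.1), $\mathcal E'\Theta$ is a finite sum of derivatives of $\Theta$ in $(T,W^2)$, or in $\|A\|^2$, multiplied by polynomials bounded by $Cn^{-1}\rho^C$. Lemma C.2(ii) lets us integrate all these derivatives by parts. Hence
$$\mathbb E\Theta(X)=\mathbb E\Theta(G)+O(1/n).$$
For the Gaussian sample, Lemma C.2(ii) shows that the dyadic terms are negligible and that $F$ has a bounded density. So $\mathbb E\Theta(G)$ is within $C/\omega_*$ of the Gaussian rejection probability. That probability is $\alpha+O(1/n)$ for the two tests, and exactly $\mathbb P(\|G\|^2>x)$ for the MMD. ∎

**Lemma C.5.** *Fix $r$. Let $0\le s_1<\dots<s_r\le n^{1-\delta}$ have spacings $h_j=s_{j+1}-s_j\ge n^\delta$. For real $\xi_j$ and $|u_j|\le n^\delta$, put $\Xi_j=\xi_1+\dots+\xi_j$ and*
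$$\Phi=\sum_j(\xi_jF_{s_j}+u_jT_{s_j}),\qquad\Lambda=\max\Big\{|\Xi_r|,\ \max_{j<r}|\Xi_j|\sqrt{h_j/n}\Big\}.$$
*Then $\mathbb Ee^{\mathrm i\Phi}$ is negligible in each of the following situations:*

*(a) the plain or MMD case, with $n^\delta\le\Lambda\le n^{1/2-\delta}$;*

*(b) the tapered case, with $r=1$, $s_1=0$ and $n^\delta\le\Lambda\le n^{5/4}$.*

*Proof. Step 1: the size of the phase.* Add a common free vector $a$ to every $A_s$. Let $z$ be the partial sums, divided by $\sqrt N$, over an interval contained in every testing sample. In the MMD case there is no $z$. View $\Phi$ as a polynomial in $(a,z)$ whose coefficients depend on the other observations.

In case (a), take two shifts at distance $h$. Their values of $A$, and of $B(N)$, differ by terms $\prec\sqrt{h/n}$ that are free of $(a,z)$. At a common calendar time, their bridges $\bar B$ differ by such a term plus $\pm h/N$ times the last coordinate of $z$. Only $2h$ times are not common to the two bridges, and each has weight $1/N$ in $M$. So the norms of the coefficients of the difference of the two values of $F$ sum to $\prec\sqrt{h/n}$. In particular,
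$$F_s-F_{s'}\prec\sqrt{|s-s'|/n}.\tag{C.3}$$
Summation by parts gives
$$\sum_j\xi_jF_{s_j}=\Xi_rF_{s_r}+\sum_{j<r}\Xi_j(F_{s_j}-F_{s_{j+1}}).$$
Hence the norms of the nonconstant coefficients of $\Phi$ sum to $\prec\Lambda$. In case (b) this is immediate. The bound persists when the observations in boundedly many intervals are set to zero.

*Step 2: isolating a training block.* Put $\vartheta=n^{\delta/4}/\Lambda$ and $\ell=\lceil n^{\delta/4}\rceil$. In case (a), let $J$ be an interval of length $L=\lceil n\vartheta^2\rceil$ in the middle of the common training sample. In case (b), let $L=\lceil n\vartheta^{2/3}\rceil$ and $J=(m-2L,m-L]$. In both cases $n^{5\delta/2}\le L=o(n)$. On and near $J$, the weights are monotone and of exact order $\vartheta\sqrt{n/L}$.

Fix a large $R$. For $l\le R$, let $\mathsf P_l$ set to zero the $X_i$ whose distance from $J$ lies in $((l-1)\ell,l\ell]$. Each $\mathsf P_l$ moves all the $A_{s_j}$ by one vector of norm $O(\ell\vartheta/\sqrt L)$. By Step 1, the mixed difference satisfies
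$$\prod_{l\le R}(1-\mathsf P_l)\,e^{\mathrm i\Phi}\prec(\Lambda\ell\vartheta/\sqrt L)^R\le Cn^{-3\delta R/4}.\tag{C.4}$$
It is also bounded by $2^R$. Expand the product. Since $R$ is arbitrary, it suffices to prove the lemma after any nonempty collection of the $\mathsf P_l$ has been applied.

Let $J'\supset J$ be the interval inside the innermost deleted annulus. By decoupling, we may take its observations to be independent of all the remaining ones. From now on $a$ denotes their contribution to the $A_{s_j}$, and $a'$ is an independent copy. By (A.2) and Lemma C.3,
$$a,a'\prec\vartheta,\qquad\sigma(a-a')\ge n^{-\delta/16}\vartheta\quad\text{w.o.p.}\tag{C.5}$$

*Step 3: a nondegenerate direction.* Put
$$v_0=2\sum_j\xi_j(A_{s_j}-a),\qquad v=v_0+\Xi_r(a+a').$$
In $v_0$, each observation in $(s_j,s_{j+1}]$ has coefficient $2\Xi_j/\sqrt n$. On an interval of length of order $n$ away from $J$, each observation has coefficient $2\Xi_r/\sqrt n$. So there is an interval of length $k\ge n^\delta$ with a constant coefficient of exact order $\Lambda/\sqrt k$.

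Removing $\ell$ terms at each end of this interval changes $v_0$ by $O(\Lambda n^{-\delta/4})$. Decouple the rest of the interval, condition on everything else, and apply Lemma C.3. This gives
$$\min\{\sigma(v_0),\sigma(v)\}\ge n^{-\delta/16}\Lambda\quad\text{w.o.p.}\tag{C.6}$$

*Step 4: the MMD case.* Given the observations outside $J'$, the phase equals $\Xi_r\|a\|^2+\langle v_0,a\rangle$ plus a constant. W.o.p. its exponential is an $n^{\delta/3}$-smooth function of the sample on $J'$, and $n^{\delta/3}\le|J'|^{1/7}$. Lemma C.1 replaces this sample by a Gaussian one, at the cost of a polynomial factor with bounded $L^2$ norm.

Condition on all Gaussian coordinates except the standardized value of $\langle v_0,a\rangle$. In that coordinate the quadratic coefficient is $O(\Lambda\vartheta^2)=O(1)$. By (C.6), the linear coefficient is w.o.p. at least $n^{\delta/8}$ in modulus. The second bound in (C.2) finishes this case.

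*Step 5: the two tests.* By the Cauchy–Schwarz inequality,
$$|\mathbb Ee^{\mathrm i\Phi}|^2\le\mathbb Ee^{\mathrm i\Phi^*},\qquad\Phi^*=\Phi(a)-\Phi(a').$$
The new phase is quadratic in $z$. By Step 1 and (C.5), the norms of its coefficients sum to $\prec\Lambda\vartheta=n^{\delta/4}$.

Choose an interval $I$ of length $\lfloor N/2\rfloor$ in the middle of the common testing sample, and repeat the deletion argument (C.4) around $I$. Each difference now costs a factor $\prec n^{\delta/4}\ell/\sqrt n$. We may therefore assume that an interval $I'\supset I$ is independent of everything else on which $\Phi^*$ depends.

Condition on everything else. W.o.p. $e^{\mathrm i\Phi^*}$ is $n^{\delta/3}$-smooth. By Lemma C.1, its conditional mean is $\mathbb E[pe^{\mathrm i\Phi^*}](G)+O(n^{-D})$, where $p$ is a polynomial of bounded degree and bounded $L^2$ norm.

Choose a unit vector $e$ with
$$|\langle S^{1/2}(a-a'),e\rangle\langle S^{1/2}v,e\rangle|\ge\sigma(a-a')\sigma(v)/2.$$
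By (C.5) and (C.6), the right side is w.o.p. at least $n^{\delta/8}/2$. Consider perturbations $y_jS^{1/2}e$ of the Gaussian observations on $I'$, with $\sum_jy_j=0$. They leave every $B(N)$ unchanged and alter all the bridges in the same way. On this subspace the quadratic part of $\Phi^*$ is
$$-c^2\langle S^{1/2}(a-a'),e\rangle\langle S^{1/2}v,e\rangle\;N^{-2}\sum_k(y_1+\dots+y_k)^2.$$
On zero-sum vectors, the $l$th eigenvalue of $N^{-2}\sum_k(y_1+\dots+y_k)^2$ is at least $(|I'|/(\pi lN))^2$. Compression to a subspace does not increase singular values. So for every fixed $l$, the full Hessian has $l$ singular values of size at least $n^{\delta/8}/C_l$. Lemma C.2(i) bounds the Gaussian mean by $C_ln^{-\delta l/16}$. Since $l$ and $D$ are arbitrary, the proof is complete. ∎
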